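\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title[Illuminating the unit ball of the variation norm]{On illuminating the unit ball of the variation norm: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lemmens and White proved that, for $n\geq 2$, the unit ball of the variation norm on $\{x\in\mathbb{R}^n\colon x_n=0\}$ has illumination number $\binom{n}{\lceil n/2\rceil}$. This number is the best possible general lower bound on the number of iterations in a test, due to Lemmens, Lins and Nussbaum, for positive eigenvectors of order-preserving homogeneous maps on the standard positive cone. We give a short, self-contained proof of the theorem. An optimal illuminating set is written down explicitly by means of the bracket matching of Greene and Kleitman, and one argument covers both even and odd $n$.
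\end{abstract}

\maketitle

\section{Introduction}
Nonlinear Perron--Frobenius theory studies maps that share two properties of nonnegative matrices. A self-map $f$ of
\[
\mathbb{R}^n_{>0}:=\{x\in\mathbb{R}^n\colon x_i>0\mbox{ for all }i\}
\]
is {\em order-preserving} if $x\leq y$ implies $f(x)\leq f(y)$, with inequalities read coordinatewise. It is {\em homogeneous} if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$ and all $x$. The monograph \cite{LN} treats these maps and their applications.

Such a map need not have an eigenvector in $\mathbb{R}^n_{>0}$. Lemmens, Lins and Nussbaum \cite[Section 5]{LLN} devised a test which, if it terminates, certifies that there is one. Lemmens and White \cite{LW} found the least possible number of iterations of this test by computing the illumination number of a certain polytope. The purpose of this note is to give a simpler proof of their formula. The whole proof is in Section \ref{sec:proof}, and it relies on no outside result.

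\section{Preliminaries}
Throughout, $n\geq 2$ and $[n]:=\{1,\ldots,n\}$. We say that $w\in\mathbb{R}^n$ {\em separates} a set $J\subseteq[n]$ if
\[
w_i<w_j\mbox{\quad for all }i\in J\mbox{ and }j\in[n]\setminus J.
\]
The {\em variation} of $x\in\mathbb{R}^n$ is
\[
\|x\|_{\mathrm{v}}:=\max_i x_i-\min_i x_i=\max_{i,j}\,(x_i-x_j).
\]
{\em Hilbert's metric} on the rays of $\mathbb{R}^n_{>0}$ is $d_H(x,y):=\|\log x-\log y\|_{\mathrm{v}}$, where logarithms are taken coordinatewise. For $f\colon\mathbb{R}^n_{>0}\to\mathbb{R}^n_{>0}$ we write
\[
\rho_f(x):=\bigl(f(x)_1/x_1,\ldots,f(x)_n/x_n\bigr).
\]
The test rests on the following result \cite[Theorem 5.1]{LLN}, which we quote only as motivation.

\begin{theorem}[Lemmens, Lins, Nussbaum]
Let $f\colon\mathbb{R}^n_{>0}\to\mathbb{R}^n_{>0}$ be order-preserving and homogeneous. The eigenvectors of $f$ in $\mathbb{R}^n_{>0}$ form a nonempty $d_H$-bounded set if and only if every nonempty proper subset of $[n]$ is separated by $\rho_f(x)$ for some $x\in\mathbb{R}^n_{>0}$.
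\end{theorem}

\begin{algorithm}\label{alg}
Given such a map $f$, iterate the two steps below, and stop once all nonempty proper subsets of $[n]$ are marked.
\begin{description}
\item[Step 1] Choose a test vector $x\in\mathbb{R}^n_{>0}$ and compute $\rho_f(x)$.
\item[Step 2] Mark the subsets of $[n]$ that $\rho_f(x)$ separates.
\end{description}
\end{algorithm}

Let $s(n)$ be the least size of a set $S\subset\mathbb{R}^n$ such that every nonempty proper subset of $[n]$ is separated by a member of $S$. Clearly a terminating run has at least $s(n)$ iterations.

No larger bound holds for all maps and all choices of test vectors. Indeed, let $f(x):=x_1(2,1,\ldots,1)$. Given $w\in\mathbb{R}^n$, put $x_1:=1$ and $x_j:=1/(2+\varepsilon(w_j-w_1))$ for $j\geq 2$, with $\varepsilon>0$ small. Then $\rho_f(x)_j=2+\varepsilon(w_j-w_1)$ for all $j$, so $\rho_f(x)$ and $w$ separate the same sets. These test vectors also satisfy the condition $0<x_j<x_1=1$ for $j\geq 2$, which is imposed in \cite{LW}.

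\section{Connection with the illumination number}
Let $C$ be a convex body in a finite dimensional real vector space $V$. A point $z\in\partial C$ is {\em illuminated} by $w\in V$ if $z+\lambda w$ lies in the interior of $C$ for all sufficiently small $\lambda>0$. The {\em illumination number} $i(C)$ is the least number of vectors needed to illuminate all points of $\partial C$; see \cite[Chapter VI]{BMS} for background.

The variation is a norm on $V_0:=\{x\in\mathbb{R}^n\colon x_n=0\}$, and we denote its closed unit ball by $B_{\mathrm{v}}$. The link with Algorithm \ref{alg} is the identity $i(B_{\mathrm{v}})=s(n)$. It is implicit in the proof of \cite[Theorem 5.1]{LLN}, and we verify it in Lemma \ref{lem:sep}. The main result of \cite{LW}, Theorem 3.2 there, evaluates this number.

\begin{theorem}[Lemmens, White]\label{thm:main}
For every $n\geq 2$,
\[
i(B_{\mathrm{v}})=\binom{n}{\lceil n/2\rceil}.
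\]
\end{theorem}

The only earlier proof known to us is the original one. It deletes the last coordinate and divides the extreme points of $B_{\mathrm{v}}$ into two partially ordered sets. Both bounds then split according to the parity of $n$. For even $n$, the upper bound comes from the theorems of Dilworth and Sperner. For odd $n$, it comes from the symmetric chain decomposition of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk \cite{dBTK}, together with a further construction that pairs the one-element chains of the two partially ordered sets.

We keep all $n$ coordinates and work only with their differences. This removes the two partially ordered sets, the parity cases and the pairing, and the extreme points need not be determined. The lower bound is the antichain idea of \cite{LW}, now applied to a single level of subsets of $[n]$. For the upper bound we give a formula for the vectors, in place of an appeal to a decomposition theorem.

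The combinatorial device behind the formula is classical. It is the bracket matching by which Greene and Kleitman \cite{GK} describe the chains of \cite{dBTK}. An equivalent construction, of permutations among whose initial segments every subset occurs, appears in \cite[Section 6.5, Exercise 1]{Kn}. We prove the little that we need of it.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Put $m:=\lfloor n/2\rfloor$, so that $1\leq m<n$ and $\binom{n}{m}=\binom{n}{\lceil n/2\rceil}$.

\begin{lemma}\label{lem:sep}
We have $i(B_{\mathrm{v}})=s(n)$.
\end{lemma}
\begin{proof}
Adding a constant to all coordinates of a vector does not change the sets it separates, so in the definition of $s(n)$ we may take $S\subset V_0$. Since $\|x\|_{\mathrm{v}}=\max_{i,j}(x_i-x_j)$, a vector $w\in V_0$ illuminates $z\in\partial B_{\mathrm{v}}$ if and only if
\begin{equation}\label{eq:ill}
w_i<w_j\mbox{\quad whenever }z_i-z_j=1.
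\end{equation}
Indeed, the differences $z_i-z_j$ that equal $1$ must decrease, while the others stay below $1$ under a small perturbation.

Given $z\in\partial B_{\mathrm{v}}$, let $J$ be the nonempty proper set of indices at which $z$ is maximal. If $z_i-z_j=1$, then $i\in J$ and $j\notin J$. So every $w\in V_0$ that separates $J$ illuminates $z$.

Conversely, given a nonempty proper set $J\subset[n]$, let $z\in\partial B_{\mathrm{v}}$ be its indicator vector, shifted by a constant so that $z_n=0$. For this $z$, condition (\ref{eq:ill}) says precisely that $w$ separates $J$. Hence a subset of $V_0$ illuminates all of $\partial B_{\mathrm{v}}$ if and only if its members separate all nonempty proper subsets of $[n]$.
\end{proof}

\begin{corollary}\label{cor:lower}
We have $i(B_{\mathrm{v}})\geq\binom{n}{m}$.
\end{corollary}
\begin{proof}
If $J\neq K$ both have size $m$, choose $i\in J\setminus K$ and $j\in K\setminus J$. A vector separating both sets would satisfy $w_i<w_j<w_i$. So each of the $\binom{n}{m}$ sets of size $m$ needs its own vector.
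\end{proof}

For the upper bound, write $J\subseteq[n]$ as a string of $n$ brackets, with a closing bracket at each position in $J$ and an opening bracket at every other position. Match the brackets in the usual way: repeatedly erase a pair \texttt{()} that is adjacent in the remaining string, until no such pair is left. Call the surviving positions {\em free}.

The free positions do not depend on the order of the erasures. Indeed, erasable pairs never overlap, so a pair that is erasable at the outset is erased in every complete run. That erasure can be moved to the front of the run, and the claim follows by induction on the length of the string. We may therefore define $w^J\in\mathbb{R}^n$ by
\[
w^J_i:=\begin{cases}
0 & \mbox{if $i$ is not free and $i\in J$,}\\
i & \mbox{if $i$ is free,}\\
n+1 & \mbox{if $i$ is not free and $i\notin J$.}
\end{cases}
\]

\begin{lemma}\label{lem:brackets}
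For every $J\subseteq[n]$, the vector $w^J$ separates $J$, and $w^J=w^M$ for some $M\subseteq[n]$ of size $m$.
\end{lemma}
\begin{proof}
Let $i\in J$ and $j\notin J$, so that $w^J_i\leq n$ and $w^J_j\geq 1$. If $i$ or $j$ is not free, then $w^J_i=0$ or $w^J_j=n+1$, and so $w^J_i<w^J_j$. If both are free, then $w^J_i=i<j=w^J_j$, because the surviving string contains no \texttt{()} and therefore has all its closing brackets before its opening ones. Thus $w^J$ separates $J$.

Suppose that $p$ pairs were erased. Then $p\leq m$, and there are $n-2p\geq m-p$ free positions. Overwrite the first $m-p$ of them with closing brackets and the rest with opening brackets. The new string represents a set $M$ of size $p+(m-p)=m$. The erasures made for $J$ involve only unchanged positions, so they can also be made for $M$, and again they leave no \texttt{()}. Hence $M$ has the same free positions as $J$ and agrees with $J$ elsewhere. This gives $w^M=w^J$.
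\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:brackets}, every subset of $[n]$ is separated by one of the vectors $w^M$ with $|M|=m$. So $i(B_{\mathrm{v}})\leq\binom{n}{m}$ by Lemma \ref{lem:sep}, and Corollary \ref{cor:lower} is the reverse inequality.
\end{proof}

The proof shows that the vectors $w^M-w^M_n(1,\ldots,1)$ with $|M|=m$ form a smallest illuminating set for $B_{\mathrm{v}}$. For $n=4$, where $B_{\mathrm{v}}$ is an affine image of the rhombic dodecahedron, the construction reads as follows.
\[
\begin{array}{c|c|c|l}
M & \mbox{string} & w^M & \mbox{nonempty proper sets separated}\\ \hline
\{1,2\} & \texttt{))((} & (1,2,3,4) & \{1\},\ \{1,2\},\ \{1,2,3\}\\
\{1,3\} & \texttt{)()(} & (1,5,0,4) & \{3\},\ \{1,3\},\ \{1,3,4\}\\
\{1,4\} & \texttt{)(()} & (1,2,5,0) & \{4\},\ \{1,4\},\ \{1,2,4\}\\
\{2,3\} & \texttt{())(} & (5,0,3,4) & \{2\},\ \{2,3\},\ \{2,3,4\}\\
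\{2,4\} & \texttt{()()} & (5,0,5,0) & \{2,4\}\\
\{3,4\} & \texttt{(())} & (5,5,0,0) & \{3,4\}
\end{array}
\]

\begin{thebibliography}{9}
\bibitem{BMS} V. Boltyanski, H. Martini and P.S. Soltan, {\em Excursions into combinatorial geometry}. Universitext, Springer-Verlag, Berlin, 1997.

\bibitem{dBTK} N.G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, On the set of divisors of a number. {\em Nieuw Arch. Wiskunde (2)} {\bf 23}, (1951), 191--193.

\bibitem{GK} C. Greene and D.J. Kleitman, Strong versions of Sperner's theorem. {\em J. Combin. Theory Ser. A} {\bf 20}, (1976), 80--88.

\bibitem{Kn} D.E. Knuth, {\em The art of computer programming, Vol. 3: Sorting and searching}. Second edition, Addison-Wesley, Reading, MA, 1998.

\bibitem{LLN} B. Lemmens, B. Lins and R. Nussbaum, Detecting fixed points of nonexpansive maps by illuminating the unit ball. {\em Israel J. Math.} {\bf 224}, (2018), 231--262. arXiv:1607.01602.

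\bibitem{LN} B. Lemmens and R. Nussbaum, {\em Nonlinear Perron--Frobenius theory}. Cambridge Tracts in Mathematics 189, Cambridge Univ. Press, Cambridge, 2012.

\bibitem{LW} B. Lemmens and L. White, On the complexity of detecting positive eigenvectors of nonlinear cone maps. {\em Involve} {\bf 12}(1), (2019), 141--150. arXiv:1811.08658.
\end{thebibliography}

\end{document}
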